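\documentclass[notitlepage,aps,nofootinbib,onecolumn,prl]{revtex4-1}

\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Unique and Exact Equilibria in an All-Pay Auction Model of Annexation and Trade Wars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a conflict in which two countries divide privately known resources between aggression and production. The loser keeps a fraction $\alpha$ of its output and the victor captures a fraction $\kappa-\alpha$, where $0<\alpha<\kappa\le1$. For independent resource levels with arbitrary atomless distributions on $[0,1]$, we prove that there is exactly one Bayesian Nash equilibrium, even among mixed strategies. For uniform resources and $\kappa=1$, Kang and Unwin gave quasi-equilibria, which ignore the resource constraints and are only approximate when one country has a comparative advantage. In that setting we find the equilibrium itself, exactly and for all technologies and all $0<\alpha<1$.
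\end{abstract}

\maketitle

\section{1.~Introduction}

Resources spent on a war, or on a tariff dispute, are lost whatever the outcome, so such conflicts are naturally described by all-pay auctions. They differ from the standard auction \cite{AL} in two respects. The prize is the output that remains after the bids are paid, and no country can bid more than it owns. Hodler and Yekta\c s \cite{HY} built a model with both features, in which resources are private and uniformly distributed and the victor takes everything, and they found a monotone equilibrium. Kang and Unwin \cite{KU} extended the model to partial conquest and studied its \emph{quasi-equilibria}, obtained from the first order conditions with the resource constraints dropped. Their Theorem~1 gives these exactly when neither country has a comparative advantage. Their Theorem~2 treats the other case approximately, using a cutoff on resources and two steps of an iteration.

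Here we solve the partial conquest game with its constraints. For uniform resources, we give the equilibrium in piecewise elementary form, with constants fixed by scalar conditions, for all technologies and every forfeited fraction strictly between $0$ and $1$. We also prove that there is no other equilibrium, with no prior assumption of purity, monotonicity or continuity. Existence and uniqueness hold for arbitrary independent atomless resource distributions on $[0,1]$. They continue to hold when part, but not all, of the forfeit is lost to third parties, an extension proposed in \cite{KU}.

Section~2 sets up the model, and Section~3 gives necessary and sufficient conditions for an equilibrium. In Section~4 we prove existence and uniqueness. Sections~5 and~6 construct the equilibrium for uniform resources without third party losses, in two cases which together cover all technologies. Section~7 discusses related work, the interpretation of the results and their limits.

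\section{2.~Partial Forfeiture with Resource Constraints}

As in \cite{HY,KU}, Country $i\in\{1,2\}$ has a public aggressive potential $\lambda_i>0$, a public productive potential $\beta_i>0$, and a private resource level $r_i\in[0,1]$. Its opponent is denoted by $j$. We assume that $r_1$ and $r_2$ are independent and that their distributions have no atoms. The distributions may differ, have gaps, or be singular. Country $i$ devotes $b_i\in[0,r_i]$ to aggression and receives
\begin{equation}\label{W}
W_i=\begin{cases}
\alpha\beta_i(r_i-b_i) & \lambda_ib_i<\lambda_jb_j,\\
\beta_i(r_i-b_i) & \lambda_ib_i=\lambda_jb_j,\\
\beta_i(r_i-b_i)+(\kappa-\alpha)\beta_j(r_j-b_j) & \lambda_ib_i>\lambda_jb_j,
\end{cases}
\end{equation}
where $0<\alpha<\kappa\le1$. The model analysed in \cite{KU} has $\kappa=1$ and uniform $r_i$, and that of \cite{HY} is its boundary case $\alpha=0$. Put
\[
\lambda=\lambda_1/\lambda_2,\qquad \beta=\beta_1/\beta_2,\qquad \theta=\beta/\lambda .
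\]
We label the countries so that $\theta\le1$, and choose units with $\lambda_2=\beta_2=1$.

Call $w_i=\lambda_ir_i$ the \emph{type} and $x_i=\lambda_ib_i\in[0,w_i]$ the \emph{bid}. Following \cite{MW}, a strategy is a probability measure on $\{(w,x):0\le x\le w\le\lambda_i\}$ whose first marginal is the law of $w_i$. This allows randomization, and it identifies pure strategies $b_i=f_i(r_i)$ that agree almost surely. A strategy of Country $j$ determines the left-continuous functions
\[
G_j(x)=\mathbb P(x_j<x),\qquad A_j(x)=a+G_j(x),\qquad M_j(x)=\mathbb E\big[(w_j-x_j)\mathbf 1_{x_j<x}\big],
\]
where $a=\alpha/(1-\alpha)$. After dividing $W_i$ by $(1-\alpha)\beta_i/\lambda_i$, the expected payoff of type $w$ from the bid $x$ is
\begin{equation}\label{u}
u_i(w,x)=(w-x)A_j(x+)+c_iM_j(x),\qquad
c_1=\frac{\kappa-\alpha}{(1-\alpha)\theta},\qquad c_2=\frac{(\kappa-\alpha)\theta}{1-\alpha}.
\end{equation}
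Note that $c_1,c_2>0$ and $c_1c_2\le1$.

An \emph{equilibrium} is a pair of strategies, each maximizing expected payoff against the other. Equivalently, for almost every pair $(w,x)$ played by Country $i$, the bid $x$ maximizes $u_i(w,\cdot)$ on $[0,w]$. There is no measurability problem here: since $u_i(w,x+)\ge u_i(w,x)$, the supremum may be taken over the bids $\rho w$ with $\rho\in[0,1]$ rational.

\section{3.~Conditions for Equilibrium}

We first adapt standard all-pay auction arguments (see e.g.~\cite{AL}). Because of the resource constraints, they do not exclude atoms at positive bids.

\begin{Lemma}\label{l1}
In any equilibrium both strategies are pure and non-decreasing, and
\begin{itemize}
\item[\rm(E1)] the two bid distributions have the same support $[0,\bar x]$, with $\bar x>0$, and have no common atom.
\end{itemize}
\end{Lemma}

\begin{proof}
By eq.~(\ref{u}), if Country $j$ puts no mass on $(x,y]$, then $u_i(w,\cdot)$ is affine on $(x,y]$ with slope $-A_j(y+)<0$.

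Suppose that $w<w'$ have best replies $x$ and $x'$ with $x'<x$. Both types can afford both bids. Adding their optimality inequalities gives $(w'-w)(A_j(x+)-A_j(x'+))\le0$. Hence $j$ puts no mass on $(x',x]$, and $x$ is not a best reply, a contradiction. The sets of best replies are therefore ordered by type, so only countably many of them contain two points. As types are atomless, the strategy is almost surely a non-decreasing function.

If $j$ has an atom at $y\ge0$, then $M_j(y+)>M_j(y)$, because $\mathbb P(w_j=y)=0$. Every type $w>y$ of Country $i$ then prefers a bid slightly above $y$ to $y$. Thus $i$ has no atom at $y$.

An open interval of positive bids on which $j$ puts no mass contains no best reply of $i$. So the two supports agree in $(0,\infty)$. Their maximum $\bar x$ is positive, since $0$ is not a common atom. If they are not $[0,\bar x]$, there is an interval $(x,y)\subset(0,\bar x)$ without mass such that $y$ lies in both supports. Some country $j$ has no atom at $y$, and then $u_i(w,\cdot)$ is continuous at $y$, uniformly in $w$. By the first observation, all bids near $y$ are strictly worse for $i$ than $(x+y)/2$. This is impossible, as $y$ is in the support of $i$.
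\end{proof}

Now consider any non-decreasing pure strategies satisfying (E1). The quantile function $Q_i(s)=\inf\{w\ge0:\mathbb P(w_i\le w)\ge s\}$ is left-continuous, and it is strictly increasing because $w_i$ is atomless. Define the left-continuous functions
\[
\phi_i=Q_i\circ G_i,\qquad z_i(t)=\phi_i(t)-t,\qquad S_i=z_i+c_iz_j,\qquad L_i=\ln A_i .
\]
By monotonicity, almost every pair $(w,x)$ played by Country $i$ satisfies
\begin{equation}\label{typ}
\phi_i(x)\le w\le\phi_i(x+).
\end{equation}
Thus $\phi_i(t)$ is the marginal type at the bid $t$, and $z_i(t)$ is what that type leaves unspent. Applying eq.~(\ref{typ}) to bids just below $t$ shows that $z_i\ge0$ on $(0,\bar x]$. It also shows that for $x<y$ with $x<\bar x$,
\begin{equation}\label{m}
M_j(y)-M_j(x)=m\,\big(G_j(y)-G_j(x)\big),\qquad \max\{0,\phi_j(x)-y\}\le m\le\phi_j(y)-x .
\end{equation}
In particular $M_j'=z_jG_j'$ almost everywhere.

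\begin{Lemma}\label{l2}
A pair of non-decreasing pure strategies satisfying {\rm(E1)} is an equilibrium if and only if, for $i=1,2$,
\begin{itemize}
\item[\rm(E2)] $S_iL_j'\ge1$ almost everywhere on $(0,\bar x)$, with equality almost everywhere on the part where $z_i>0$;
\item[\rm(E3)] $L_j$ is Lipschitz in a two-sided neighbourhood of every $t\in(0,\bar x]$ with $z_i(t)>0$.
\end{itemize}
In that case each $S_i$ is bounded away from zero on $[\epsilon,\bar x]$ for every $\epsilon>0$.
\end{Lemma}

\begin{proof}
\emph{Necessity.} Call a bid $x$ regular if it is not an atom of $j$ and is a best reply for some type $w$ of $i$ obeying eq.~(\ref{typ}). By (E1), almost every bid of $i$ is regular, so regular bids are dense in $[0,\bar x]$. If $x<y$ are not atoms of $j$, then
\begin{equation}\label{diff}
u_i(w,y)-u_i(w,x)=(w-y+c_im)\big(A_j(y)-A_j(x)\big)-(y-x)A_j(x).
\end{equation}
At almost every $t\in(0,\bar x)$, the function $A_j$ is differentiable and $\phi_1,\phi_2$ are continuous. Take regular bids $x\uparrow t$ and $y\downarrow t$. The corresponding types tend to $\phi_i(t)$, and $m\to z_j(t)$. The type bidding $y$ can afford $x$, so dividing eq.~(\ref{diff}) by $y-x$ gives $S_iA_j'\ge A_j$ at $t$. If $z_i(t)>0$, the type bidding $x$ can eventually afford $y$, which gives the reverse inequality. This proves (E2).

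Let $t\in(0,\bar x]$ have $z_i(t)>0$. By left-continuity there is $\epsilon\in(0,t)$ with $\phi_i(t-\epsilon)\ge t+2\epsilon$. Take $x<y$ in $(t-\epsilon,t+\epsilon)$, with $x<\bar x$ regular and $y$ not an atom of $j$. Then eq.~(\ref{diff}) gives $\epsilon(A_j(y)-A_j(x))\le(1+a)(y-x)$. Since $A_j$ is monotone, and constant beyond $\bar x$, this bound extends to all $x<y$ in the interval. This proves (E3).

\emph{Sufficiency.} For almost every pair $(w,x)$ played by $i$, eq.~(\ref{typ}) holds and $x$ is not an atom of $j$. Fix such a pair. For almost every $t\in(0,\bar x)$,
\[
\partial_tu_i(w,t)=\big(w-\phi_i(t)\big)G_j'(t)+A_j(t)\big(S_i(t)L_j'(t)-1\big).
\]
For $t<x$ this is non-negative. The function $u_i(w,t)+(1+a)t$ is non-decreasing on $[0,w]$, so the increments of $u_i(w,\cdot)$ are at least the integrals of its derivative. Hence no bid below $x$ is better than $x$.

For $x<t<w$ with $t\le\bar x$ we have $\phi_i(t)\ge w>t$. So $u_i(w,\cdot)$ is Lipschitz near $t$ by (E3), and its derivative is non-positive at almost all such $t$ by (E2). Beyond $\bar x$ it is affine and decreasing. It is also right-continuous at $x$ and left-continuous at $w$. Hence no bid in $(x,w]$ is better than $x$.

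\emph{The lower bound.} The function $S_i$ is lower semicontinuous, so it suffices to show that it has no zero $t\in(0,\bar x]$. At such a zero $\phi_1(t)=\phi_2(t)=t$, and hence $S_i(x)\le(1+c_i)(t-x)$ for $x<t$. By (E2), $L_j'$ would not be integrable, although $L_j$ is monotone and bounded.
\end{proof}

\section{4.~Existence and Uniqueness}

Lemma~\ref{l2} does not give an initial value problem. A first order condition becomes an inequality on the unknown set where a constraint binds, and $G_i$ and $Q_i$ may jump. Nevertheless the conditions have exactly one solution.

\begin{theorem}\label{t1}
Let $0<\alpha<\kappa\le1$ and $\lambda_i,\beta_i>0$, and let $r_1,r_2$ be independent with atomless distributions on $[0,1]$. Then the game of eq.~(\ref{W}) has exactly one equilibrium. Its strategies are pure and non-decreasing.
\end{theorem}

\begin{proof}[Proof of existence]
We use the endogenous tie-breaking idea of Simon and Zame \cite{SZ} and then show that ties do not occur (compare \cite{GW}). Write $v_i=w_i-x_i$. Choose continuous functions $\chi_1^n=1-\chi_2^n\in[0,1]$ of the bids, with $\chi_i^n=\mathbf 1_{x_i>x_j}$ when $|x_1-x_2|\ge1/n$. Consider the game with payoffs
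\begin{equation}\label{smooth}
av_i+\chi_i^n\,(v_i+c_iv_j).
\end{equation}
Its strategy sets are convex and weakly compact, and its expected payoffs are continuous and affine in each strategy. Such a game has an equilibrium $(\sigma_1^n,\sigma_2^n)$ by Glicksberg's fixed point theorem \cite{Gl}.

Pass to a subsequence along which $\sigma_i^n\to\sigma_i$ and the measures $\chi_i^n\cdot\sigma_1^n\otimes\sigma_2^n$ converge weakly. The two limits add up to $\sigma=\sigma_1\otimes\sigma_2$, so they equal $\chi_i\cdot\sigma$ with $\chi_i\ge0$ and $\chi_1+\chi_2=1$. Away from ties, $\chi_i=\mathbf 1_{x_i>x_j}$ almost surely. The equilibrium payoffs converge to $V_i=\int[av_i+\chi_i(v_i+c_iv_j)]\,\dd\sigma$.

Let $\tau$ be any strategy of $i$, and let $\Pi_i(\tau)$ be its normalized payoff against $\sigma_j$ if $i$ wins all ties. Let $\tau^\epsilon$ replace each bid $x$ by $x+\epsilon(w-x)$. For fixed $t$, the events $\{x+\epsilon(w-x)=t,\ w\ne t\}$ are disjoint for distinct $\epsilon$, and $\{w=t\}$ is null. The bid distribution of $\sigma_j$ has countably many atoms. So for all but countably many $\epsilon\in(0,1)$, the strategy $\tau^\epsilon$ ties with $\sigma_j$ with probability zero. For these $\epsilon$, the expectation of eq.~(\ref{smooth}) under $(\tau^\epsilon,\sigma_j^n)$ tends to $\Pi_i(\tau^\epsilon)$, and so $\Pi_i(\tau^\epsilon)\le V_i$. The event $\{w_i=x_j\}$ is null by independence, so letting $\epsilon\to0$ gives
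\begin{equation}\label{dev}
\Pi_i(\tau)\le V_i .
\end{equation}
With $\tau=\sigma_i$ this reads $\int_{x_1=x_2}(1-\chi_i)(v_i+c_iv_j)\,\dd\sigma\le0$. On ties $v_i>0$ almost surely, so $\chi_1=\chi_2=1$ almost surely on ties. Ties therefore have probability zero, and $V_i$ is the true normalized payoff under $\sigma$. The true payoff from a deviation $\tau$ is at most $\Pi_i(\tau)$, so $(\sigma_1,\sigma_2)$ is an equilibrium by eq.~(\ref{dev}).
\end{proof}

\begin{proof}[Proof of uniqueness]
Take two equilibria, marking the second with tildes, and let $\hat x$ be the smaller of their highest bids. The functions $\Delta_i=L_i-\tilde L_i$ are left-continuous and of bounded variation. Since $Q_i$ is strictly increasing, $\Delta_i$ has the same sign as $z_i-\tilde z_i$.

If $\Delta_i(t)>0$ with $t\in(0,\hat x]$, then $z_i(t)>0$, so $L_j$ is Lipschitz near $t$ by (E3). Also $\dd\tilde L_j\ge\dd t/\tilde S_i$ as measures on $(0,\hat x)$, by (E2) and monotonicity. Consequently
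\begin{equation}\label{key}
\dd\Delta_j\le\Big(\frac1{S_i}-\frac1{\tilde S_i}\Big)\dd t\qquad\text{on any open subinterval of $(0,\hat x)$ where $\Delta_i>0$.}
\end{equation}
These statements also hold with the two equilibria exchanged.

\emph{Step 1: the highest bids agree, and $\Delta_1\Delta_2\le0$.} We claim that if $s\in[0,\hat x]$ and both $\Delta_i(s+)$ are positive, then $s>0$ and both $\Delta_i(s)$ are positive. Indeed, $s=0$ would make $0$ a common atom. For $s>0$, some $G_i$ is continuous at $s$ by (E1), and so $\Delta_i(s)\ge\Delta_i(s+)>0$. Then $G_j$ is continuous at $s$ too, and $\Delta_j(s)>0$ in the same way.

Suppose that both $\Delta_i$ are positive at some $t\in(0,\hat x]$. By left-continuity there is a least $s\in[0,t)$ such that both are positive on $(s,t]$. There $S_i>\tilde S_i$ for both $i$, so both $\Delta_i$ decrease by eq.~(\ref{key}). Hence both $\Delta_i(s+)$ are positive. The claim and left-continuity now contradict the minimality of $s$. By symmetry, the $\Delta_i$ are never both negative on $(0,\hat x]$ either.

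If the second equilibrium had the larger highest bid, both $\Delta_i(\hat x+)$ would be positive. By the claim so would both $\Delta_i(\hat x)$, which we have just excluded. By symmetry the highest bids are equal, and we write $\bar x$ for their value.

\emph{Step 2: $\Delta_1$ and $\Delta_2$ have the same zeros.} Suppose that $\Delta_i(t)>0=\Delta_j(t)$. Then $\Delta_i>0$ and $S_i>\tilde S_i$ at $t$, and hence just to the left of $t$. By eq.~(\ref{key}), $\Delta_j$ is strictly decreasing there, and so positive. This contradicts Step~1. The case $\Delta_i(t)<0$ is symmetric.

\emph{Step 3: opposite signs are impossible.} If the bid distributions differ, then after exchanging the equilibria if necessary, $\Delta_1(t_0)>0>\Delta_2(t_0)$ for some $t_0\in(0,\bar x]$. At any point with these signs $G_2$ and $\tilde G_1$ are continuous, so the signs persist a little to the right. Both $\Delta_i$ vanish beyond $\bar x$. The signs therefore hold on a maximal interval $[t_0,T)$ with $T\le\bar x$, and fail at $T$. By left-continuity and Step~2, $\Delta_1(T)=\Delta_2(T)=0$.

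On $(t_0,T)$, eq.~(\ref{key}) and its counterpart give
\[
\dd\Delta_2\le\big(1/S_1-1/\tilde S_1\big)\dd t,\qquad \dd\Delta_1\ge\big(1/S_2-1/\tilde S_2\big)\dd t .
\]
The right-hand sides have no evident sign, but a weighted difference does:
\begin{equation}\label{comb}
S_2\,\dd\Delta_1-S_1\,\dd\Delta_2\ \ge\ \Big(\frac{S_1}{\tilde S_1}-\frac{S_2}{\tilde S_2}\Big)\dd t
=\frac{(1-c_1c_2)(z_1\tilde z_2-z_2\tilde z_1)}{\tilde S_1\tilde S_2}\,\dd t\ \ge\ 0 .
\end{equation}
Here we used $c_1c_2\le1$, $z_1>\tilde z_1\ge0$ and $\tilde z_2>z_2\ge0$.

The $S_i$ have bounded variation, and by Lemma~\ref{l2} they are at least some $\delta>0$ on $[t_0,T]$. Put $N=|\Delta_1|+|\Delta_2|$. For $x\in(t_0,T)$, integrating eq.~(\ref{comb}) by parts over $[x,T)$ gives
\[
\delta N(x)\le S_2(x)\Delta_1(x)-S_1(x)\Delta_2(x)
\le\int_{[x,T)}\big[\Delta_2(t+)\,\dd S_1-\Delta_1(t+)\,\dd S_2\big]\le\omega(x)\sup_{[x,T)}N ,
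\]
where $\omega(x)$ is the mass of $|\dd S_1|+|\dd S_2|$ on $[x,T)$. This mass tends to zero as $x\uparrow T$. Choose $x_0\in(t_0,T)$ with $\omega(x_0)\le\delta/2$ and take the supremum over $x\in[x_0,T)$. We obtain $N=0$ on $[x_0,T)$, a contradiction.

Thus $G_i=\tilde G_i$ for both $i$. A non-decreasing strategy is determined almost surely by its bid distribution, so the two equilibria coincide by Lemma~\ref{l1}.
\end{proof}

\section{5.~Exact Equilibria for the Case $\beta\le2\lambda^2/(1+\lambda)$}

In this section and the next, $\kappa=1$ and the $r_i$ are uniform on $[0,1]$. We use the rescaled resource levels
\[
p=\alpha+(1-\alpha)r_1,\qquad q=\alpha+(1-\alpha)r_2,
\]
which lie in $[\alpha,1]$. As in \cite{AL}, we look for a \emph{matching} $q(p)$ that pairs the types making equal bids.

Kang and Unwin observed that the two first order conditions imply $q=Kp^\theta$ for a constant $K$ \cite{KU}. Strictly increasing strategies with common lowest and highest bids would require $q(\alpha)=\alpha$ and $q(1)=1$, and a single curve $Kp^\theta$ can satisfy both only if $\theta=1$. We must therefore allow pooling at the ends, as well as binding constraints.

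Let $\alpha\le p_-<p_+\le1$, and let $q:[p_-,p_+]\to[\alpha,1]$ be continuous, strictly increasing and piecewise $C^1$. Define
\begin{equation}\label{X}
X(p)=p^{-1-\theta}\int_{p_-}^pt^\theta\big[\beta(t-\alpha)+q(t)-\alpha\big]\dd t .
\end{equation}
Extend $X$ and $q^{-1}$ beyond their domains by their endpoint values. The strategies \emph{generated} by $q$ are
\begin{equation}\label{f}
f_1(r)=\frac{X\big(\alpha+(1-\alpha)r\big)}{\lambda(1-\alpha)},\qquad
f_2(r)=\frac{X\big(q^{-1}(\alpha+(1-\alpha)r)\big)}{1-\alpha}.
\end{equation}
The slack in the two resource constraints is measured by $Z_1=\lambda(p-\alpha)-X$ and $Z_2=q-\alpha-X$.

\begin{Lemma}\label{l3}
The strategies of eq.~(\ref{f}) are the equilibrium provided that
\begin{itemize}
\item[\rm(C1)] $Z_1\ge0$ and $Z_2>0$ on $(p_-,p_+)$;
\item[\rm(C2)] $pq'\ge\theta q$ on each smooth piece, with equality where $Z_1>0$;
\item[\rm(C3)] $p_-=\alpha$ or $q(p_-)=\alpha$;
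\item[\rm(C4)] either $p_+=q(p_+)=1$, or $p_+=1$ and $Z_1(p_+)=0$, or $q(p_+)=1$ and $Z_2(p_+)=0$.
\end{itemize}
\end{Lemma}

\begin{proof}
By (C1), $0\le f_i(r)\le r$. Differentiating eq.~(\ref{X}) gives $pX'=\theta Z_1+Z_2$, so $X'>0$ on $(p_-,p_+)$. Also $X'(p_+)>0$. Otherwise $Z_1(p_+)=0$ and $Z_1'(p_+)=\lambda$, which would make $Z_1$ negative just below $p_+$.

Hence both bid distributions have support $[0,\bar x]$ with $\bar x=X(p_+)/(1-\alpha)$, and the restrictions of the $G_i$ to $(0,\bar x]$ are locally Lipschitz. Atoms can occur only at $0$ and $\bar x$, and by (C3) and (C4) neither is common. By (C4), Country $j$ has an atom at $\bar x$ only if $Z_i(p_+)=0$.

At the bid $t=X(p)/(1-\alpha)$, with $p\in(p_-,p_+]$, we have
\[
A_1=\frac p{1-\alpha},\qquad A_2=\frac q{1-\alpha},\qquad z_i=\frac{Z_i}{1-\alpha},\qquad S_2=\theta S_1=p\,\frac{\dd t}{\dd p}.
\]
Thus (E1) and (E3) hold. Moreover $S_2L_1'=1$ and $S_1L_2'=pq'/(\theta q)$, so (E2) follows from (C2). Lemma~\ref{l2} and Theorem~\ref{t1} complete the proof.
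\end{proof}

To check these conditions we introduce
\[
\ell(p)=2\lambda p+(1-\lambda)\alpha,\qquad h(p)=\ell(p)/p^\theta,\qquad g=2q-\alpha-\lambda(p-\alpha)=q+Z_2-Z_1 .
\]
Direct differentiation gives
\begin{align}
(p^{1+\theta}Z_1)'&=p^\theta(\ell-q),\label{Z1}\\
(p^{1+\theta}Z_2)'&=p^\theta\big[(pq'-\theta q)+\theta g\big],\label{Z2}\\
p^{1+\theta}h'&=p\ell'-\theta\ell=2\lambda(1-\theta)p-\theta(1-\lambda)\alpha.\label{h}
\end{align}
The last expression is non-decreasing in $p$, so once $h'$ is non-negative it remains so. Further, $h'(\alpha)\ge0$ exactly when $\beta\le2\lambda^2/(1+\lambda)$. This inequality separates our two cases, and it is automatic for $\lambda\ge1$ because $\beta\le\lambda$.

The matchings below consist of two kinds of arc. On a \emph{free arc} $q=Kp^\theta$. If the arc starts at $p=s$, then eq.~(\ref{X}) evaluates to
\begin{equation}\label{free}
X(p)=\Phi_K(p)+\Big(\frac sp\Big)^{1+\theta}\big(X(s)-\Phi_K(s)\big),\qquad
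\Phi_K(p)=\frac{\beta p}{2+\theta}+\frac{Kp^\theta}{1+2\theta}-\frac{(1+\beta)\alpha}{1+\theta}.
\end{equation}
On a \emph{constrained arc} $q=\ell$ and $Z_1=0$. There Country~1 devotes everything to aggression, and
\begin{equation}\label{con}
Z_2=\lambda p,\qquad f_1(r_1)=r_1,\qquad f_2(r_2)=\frac12\Big(r_2-\frac{\lambda\alpha}{1-\alpha}\Big).
\end{equation}

\begin{theorem}\label{t2}
Let the $r_i$ be uniform, $\kappa=1$, $0<\alpha<1$ and $\beta\le\min\{\lambda,2\lambda^2/(1+\lambda)\}$. For $1\le K<\alpha^{-\theta}$ consider the matching
\begin{equation}\label{q2}
q(p)=\min\{\ell(p),Kp^\theta\},\qquad p_-=\alpha,\qquad p_+=K^{-1/\theta},
\end{equation}
and let $B(K)$ be the resulting value of $X(p_+)$. If $B(1)\le1-\alpha$, take $K=1$. Otherwise take for $K$ the root of $B(K)=1-\alpha$, which exists and is unique. Then eq.~(\ref{q2}) generates the unique equilibrium. It consists of a constrained arc followed by a free arc, either of which may be absent.
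\end{theorem}

\begin{proof}
By eq.~(\ref{X}), $B$ is continuous and tends to $0$ as $K\to\alpha^{-\theta}$. So a root $K>1$ exists if $B(1)>1-\alpha$, and for now we take any such root. We have $q(\alpha)=\min\{(1+\lambda)\alpha,K\alpha^\theta\}\ge\alpha$ and $q\le1$, and (C3) holds.

Since $h$ is non-decreasing on $[\alpha,1]$, there is $p_c\in[\alpha,p_+]$ with $q=\ell$ to the left of $p_c$ and $q=Kp^\theta$ to the right. Now $Z_1(\alpha)=0$ and $q\le\ell$, so eq.~(\ref{Z1}) gives $Z_1=0$ on $[\alpha,p_c]$ and $Z_1\ge0$ afterwards. Together with eq.~(\ref{h}), this proves (C2).

Suppose first that $\ell(p_+)\le1$. Then $h(p_+)\le K$ and the whole matching is constrained, so (C1) holds by eq.~(\ref{con}). Also $B(K)=\ell(p_+)-\alpha-\lambda p_+<1-\alpha$. Hence $K=1$ and $p_+=1$, and the second alternative of (C4) holds.

Suppose next that $\ell(p_+)>1$. Then $q(p_+)=1$ and $Z_2(p_+)=1-\alpha-B(K)\ge0$, with equality if $K>1$. This gives (C4). On $(\alpha,p_c]$ we have $Z_2=\lambda p>0$. At $p_c$ we have $Z_1=0$ and $Z_2\ge0$, so $g(p_c)>0$. On the free arc $g$ is concave, so it has at most one zero and is negative after it. By eq.~(\ref{Z2}), $p^{1+\theta}Z_2$ first strictly increases on this arc and then possibly strictly decreases. It is non-negative at both ends, and hence positive between them. This proves (C1).

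Lemma~\ref{l3} now applies. Two different roots would give equilibria in which Country~1 has atoms of different sizes at the highest bid, so the root is unique by Theorem~\ref{t1}.
\end{proof}

In this equilibrium Country~2 does not arm at all with probability
\begin{equation}\label{disarm}
\frac{q(\alpha)-\alpha}{1-\alpha}=\frac{\min\{\lambda\alpha,\ K\alpha^\theta-\alpha\}}{1-\alpha},
\end{equation}
which is positive whenever $\beta<\lambda$. For $\beta=\lambda$ we can say exactly when the quasi-equilibrium of \cite{KU} is an equilibrium.

\begin{cor}\label{c1}
Let the $r_i$ be uniform, $\kappa=1$, $0<\alpha<1$ and $\lambda=\beta$. The strategies in Theorem~1 of \cite{KU} are an equilibrium if and only if
\[
\big(1+\max\{\lambda,1/\lambda\}\big)(1-\alpha)(2+\alpha)\le6 .
\]
\end{cor}

\begin{proof}
Those strategies are generated by $q=p$ on $[\alpha,1]$, for which $X=(1+\lambda)(p-\alpha)^2(2p+\alpha)/(6p^2)$. Relabelling the countries if necessary, take $\lambda\ge1$. Then $\ell(p)>p$, so this matching is eq.~(\ref{q2}) with $K=1$. The stated inequality is $B(1)\le1-\alpha$. If it holds, Theorem~\ref{t2} applies. If it fails, then $f_2(r)>r$ for $r$ near $1$.
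\end{proof}

\section{6.~Exact Equilibria for the Case $\beta>2\lambda^2/(1+\lambda)$}

In the remaining case $\lambda<1$ and $h'(\alpha)<0$, so (C2) forbids a constrained arc starting at $p=\alpha$. We begin instead with a free arc, and raise it as far as the resources of Country~1 permit. For $K\in[\alpha,1]$ and $p\in[\alpha,1]$ put
\[
s_K=\max\{\alpha,(\alpha/K)^{1/\theta}\},\qquad
Y_K(p)=\begin{cases}0&p\le s_K,\\ \Phi_K(p)-(s_K/p)^{1+\theta}\,\Phi_K(s_K)&p\ge s_K.\end{cases}
\]
By eq.~(\ref{free}), $Y_K$ is the function $X$ of the free arc $q=Kp^\theta$ on $[s_K,1]$.

\begin{theorem}\label{t3}
Let the $r_i$ be uniform, $\kappa=1$, $0<\alpha<1$ and $2\lambda^2/(1+\lambda)<\beta\le\lambda$. Let $K_0$ be the largest $K\in[\alpha,1]$ such that
\begin{equation}\label{feas}
Y_K(p)\le\lambda(p-\alpha)\qquad\text{for all }p\in[\alpha,1].
\end{equation}
If $K_0=1$, put $p_c=1$. Otherwise let $p_c$ be the largest point of equality in eq.~(\ref{feas}) for $K=K_0$. Then $p_c>s_{K_0}$, and either $p_c=1$ or $K_0=h(p_c)$. The unique equilibrium is generated by
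\begin{equation}\label{q3}
q(p)=\begin{cases}K_0\,p^\theta& s_{K_0}\le p\le p_c,\\ \min\{\ell(p),p^\theta\}& p_c<p\le1.\end{cases}
\end{equation}
This is a free arc, possibly followed by a constrained arc and then possibly by a second free arc.
\end{theorem}

\begin{proof}
By eq.~(\ref{X}),
\[
Y_K(p)=p^{-1-\theta}\int_\alpha^pt^\theta\big[\max\{0,Kt^\theta-\alpha\}+\beta(t-\alpha)\mathbf 1_{t\ge s_K}\big]\dd t .
\]
Hence $R(K,p)=Y_K(p)/(p-\alpha)$ extends continuously to $[\alpha,1]^2$, with $R(K,\alpha)=\max\{0,K\alpha^{\theta-1}-1\}$. Since $R(\alpha,\cdot)=0$, the number $K_0$ exists. Put $p_-=s_{K_0}$ and $p_+=1$, so that (C3) holds.

Suppose that $K_0<1$. By continuity and maximality, $\max_pR(K_0,p)=\lambda$. If this maximum were attained at $p=\alpha$, we would have $K_0=h(\alpha)$ and $p_-=\alpha$. Since $h'(\alpha)<0$, eq.~(\ref{Z1}) would then make $Z_1$ negative on the free arc just above $\alpha$, contrary to eq.~(\ref{feas}). So $p_c>\alpha$. It follows that $Y_{K_0}(p_c)>0$, and hence $p_c>p_-$.

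On $[p_-,1]$ the function $p^{1+\theta}[\lambda(p-\alpha)-Y_{K_0}(p)]$ has a minimum at $p_c$, and its derivative is $p^{2\theta}(h-K_0)$ by eq.~(\ref{Z1}). Thus $h(p_c)\le K_0$. If $p_c<1$, then $h(p_c)=K_0$ and $h'(p_c)\ge0$, so $h$ is non-decreasing on $[p_c,1]$. In that event $q$ is continuous at $p_c$, equals $\ell$ for as long as $h\le1$, and equals $p^\theta$ afterwards. By eq.~(\ref{Z1}), $Z_1$ vanishes on the first of these two pieces and is non-negative on the second.

Therefore $Z_1\ge0$ throughout, and (C2) holds. If $q(1)<1$, then either $p_c=1$ or the constrained arc reaches $p=1$. In both cases $Z_1(1)=0$, so (C4) holds. When $K_0=1$ these three conclusions are immediate from eq.~(\ref{feas}).

It remains to prove that $Z_2>0$. As $\lambda<1$, both $\ell(p)$ and $p^\theta$ exceed $\lambda p$. We have $q(p_c)\ge\min\{\ell(p_c),p_c^\theta\}$ in all cases, and $q/p$ is non-increasing on the first arc. So $q>\lambda p$ everywhere, and
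\[
g=(q-\alpha)+(q-\lambda p)+\lambda\alpha>0 .
\]
By eq.~(\ref{Z2}) and (C2), $p^{1+\theta}Z_2$ is strictly increasing. Since $Z_2(p_-)=q(p_-)-\alpha\ge0$, condition (C1) follows and Lemma~\ref{l3} applies.
\end{proof}

Under total conquest it is the poorest types of Country~1 that devote everything to aggression \cite{HY}. Under partial conquest it can be only the intermediate types.

\begin{cor}\label{c2}
In the setting of Theorem~\ref{t3}, suppose that $(1+\lambda)\alpha^{1-\theta}<1<2\lambda+(1-\lambda)\alpha$. Then $\{r>0:f_1(r)=r\}$ is an interval $[r',r'']$ with $0<r'<r''<1$.
\end{cor}

\begin{proof}
The hypothesis says that $h(\alpha)<1<h(1)$, and it forces $\theta<1$. The first inequality gives $R(1,\alpha)>\lambda$, so $K_0<1$. Then $h(p_c)\le K_0<h(1)$ gives $p_c<1$. Any point of equality in eq.~(\ref{feas}) inside $(p_-,1)$ has $h=K_0$ and $h'\ge0$. By eq.~(\ref{h}), $h$ increases strictly after such a point, so $p_c$ is the only one. By eq.~(\ref{Z1}), the zeros of $Z_1$ above $\alpha$ therefore form the interval from $p_c$ to the point of $(p_c,1)$ where $h=1$.
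\end{proof}

The hypotheses hold, for example, when $\lambda=3/5$, $\beta=12/25$ and $\alpha=1/32$.

\section{7.~Discussion}

Uniqueness results for two-bidder auctions without private budgets include \cite{AL,LP,MR}, and Step~1 of our proof follows the tradition of comparing inverse bid functions downwards from the highest bid. Quantile methods are used by Lu and Parreiras \cite{LuP} for interdependent values, and by Ding \cite{Ding} to solve the private value all-pay auction for arbitrary distributions. Betto and Thomas \cite{BT} prove uniqueness when the prize depends on both bids, under complete information. With private budgets, Kotowski and Li \cite{KL} construct symmetric equilibria of all-pay auctions, and Bobkova \cite{Bo} solves an asymmetric first-price auction with known values. In the present game the countries are asymmetric, the budget is private, and the prize depends on both types and both bids. The weighted comparison in eq.~(\ref{comb}) is what allows these features to be treated together.

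Theorems~\ref{t2} and~\ref{t3} replace the quasi-equilibria of \cite{KU} by equilibria, and they reveal behaviour that the first order conditions alone do not show. A country that keeps part of its output after a defeat may decline to resist, as in eq.~(\ref{disarm}). This corresponds to an unopposed annexation, or to a tariff that meets no retaliation. When $p_+<1$ or $q(p_+)<1$, the richest types of one country pool at the largest bid the opponent could possibly afford, and win almost surely. Finally, by Corollary~\ref{c2}, the share of resources spent on aggression need not be monotone in wealth.

The assumption of atomless resources cannot be removed from Theorem~\ref{t1}. Let $r_1=r_2=1$ surely, $\kappa=1$, $\beta<\lambda<1$ and $\alpha^{1+\theta}=(1-\lambda)/(1+\beta)$. Put
\[
H(t)=\Big(1-\frac{(1+\theta)t}{1+\beta}\Big)^{-1/(1+\theta)},
\]
so that $H(\lambda)=1/\alpha$. For any $C\in[1,\alpha^{\theta-1}]$, let $A_1=aH$ and $A_2=CaH^\theta$ on $(0,\lambda]$, with the remaining mass of Country~2 placed at $\lambda$. By eq.~(\ref{u}), the payoff of Country~1 is constant on $(0,\lambda]$ and no larger at $0$. The payoff of Country~2 is constant on $[0,\lambda]$ and decreases afterwards. So there is a continuum of equilibria.

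The conclusion of Theorem~\ref{t1} does extend to total conquest, $\alpha=0$ and $\kappa=1$, if both atomless distributions have $0$ in their support. The existence proof does not use $a>0$. The proof of purity and monotonicity in Lemma~\ref{l1} needs only $A_j(x)>0$ for $x>0$, which holds because $x_j\le w_j$. Subtracting $\beta_j(r_j-b_j)$ from each $W_i$ leaves best replies unchanged and makes the game zero-sum (compare \cite{MV}), so the equilibria form a convex set. The average of two distinct pure strategies is not pure, and uniqueness follows. In particular the equilibrium of \cite{HY} is the only one.

We have not settled uniqueness when $\alpha=0$ and $\kappa<1$. For non-uniform resources, or for $\kappa<1$, Lemmas~\ref{l1} and~\ref{l2} characterize the equilibrium of Theorem~\ref{t1}, but we do not give a formula for it.

\begin{thebibliography}{99}

\bibitem{AL} E.~Amann and W.~Leininger, \emph{Asymmetric all-pay auctions with incomplete information: the two-player case}, Games and Economic Behavior 14 (1996): 1--18.

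\bibitem{HY} R.~Hodler and H.~Yekta\c s, \emph{All-pay war}, Games and Economic Behavior 74 (2012): 526--540.

\bibitem{KU} B.~Kang and J.~Unwin, \emph{All-pay auctions as models for trade wars and military annexation}, arXiv:2002.03492 (2020), whose theorem numbers we use. Journal version: \emph{All-pay auctions as models for military annexation}, Letters in Spatial and Resource Sciences 15 (2022): 145--160.

\bibitem{MW} P.~Milgrom and R.~Weber, \emph{Distributional strategies for games with incomplete information}, Mathematics of Operations Research 10 (1985): 619--632.

\bibitem{SZ} L.~Simon and W.~Zame, \emph{Discontinuous games and endogenous sharing rules}, Econometrica 58 (1990): 861--872.

\bibitem{GW} S.~Govindan and R.~Wilson, \emph{Existence of equilibria in all-pay auctions}, Stanford GSB Research Paper 2058 (2010).

\bibitem{Gl} I.~L.~Glicksberg, \emph{A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}, Proceedings of the American Mathematical Society 3 (1952): 170--174.

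\bibitem{LP} A.~Lizzeri and N.~Persico, \emph{Uniqueness and existence of equilibrium in auctions with a reserve price}, Games and Economic Behavior 30 (2000): 83--114.

\bibitem{MR} E.~Maskin and J.~Riley, \emph{Uniqueness of equilibrium in sealed high-bid auctions}, Games and Economic Behavior 45 (2003): 395--409.

\bibitem{LuP} J.~Lu and S.~Parreiras, \emph{Monotone equilibrium of two-bidder all-pay auctions redux}, Games and Economic Behavior 104 (2017): 78--91.

\bibitem{Ding} Y.~Ding, \emph{An explicit solution for the two-bidder all-pay auction with arbitrary type distributions}, arXiv:2609.14041 (2026).

\bibitem{BT} M.~Betto and M.~W.~Thomas, \emph{Asymmetric all-pay auctions with spillovers}, Theoretical Economics 19 (2024): 169--206.

\bibitem{KL} M.~Kotowski and F.~Li, \emph{On the continuous equilibria of affiliated-value, all-pay auctions with private budget constraints}, Games and Economic Behavior 85 (2014): 84--108.

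\bibitem{Bo} N.~Bobkova, \emph{Asymmetric budget constraints in a first-price auction}, Journal of Economic Theory 186 (2020): 104975.

\bibitem{MV} H.~Moulin and J.-P.~Vial, \emph{Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon}, International Journal of Game Theory 7 (1978): 201--221.

\end{thebibliography}

\end{document}
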